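# Beyond Voting: Query Bounds for Exact Structure-free Certification against Word Substitutions

Claude

*Autonomous unpublished manuscript*

## Abstract

SAFER certifies text classifiers against synonym substitutions using only black-box queries, but its certificate comes from a statistical test and can be wrong. We ask how many queries it takes to remove this error when all $L$ words of a sentence may be substituted. The certifier must succeed on every sentence whose perturbation set contains at most $t$ misclassified sentences. Unless the perturbation sets allow each synonym component to be replaced by a single word, we prove that $\Omega(\sqrt L+t)$ queries are necessary. If the queries are fixed in advance, as in a vote, the bound rises to $\Omega(\sqrt{(t+1)L}+t)$. For $t\le L$, both bounds are attained on a chain of synonyms with nearest-neighbor perturbation sets of size $O(L^2)$. There, tolerating a small constant fraction of wrong answers costs $\Theta(L)$ queries by voting and only $\Theta(\sqrt L)$ adaptively. The optimal certifier searches for winning paths on a Hex board.

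## 1 Introduction

A robustness certificate promises that no synonym substitution can change a prediction. Interval bound propagation gives this promise with certainty, but needs the internals of the network (Jia et al., 2019; Huang et al., 2019). SAFER (Ye, Gong and Liu, 2020) needs only the model's outputs. It votes over random perturbations of the sentence and applies a hypothesis test, which in its experiments uses 5,000 queries at significance level 1%.

A certificate can be both certain and structure-free. Robust encodings map a cluster of words to one representative (Jones et al., 2020). Levine and Feizi (2021) vote over a fixed family of shifted roundings, which takes order $L$ queries when applied to a chain of synonyms. Existing limitations do not say whether this cost is necessary. Yang et al. (2020) bound the radius that smoothing can certify. Ashtiani et al. (2020) count the queries needed to certify a given classifier, whereas a defense may replace the classifier. The Lebesgue covering theorem gives a linear bound when the defense is a single rounding (see Vander Woude et al., 2023), but a general defense need not have that form.

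We prove lower bounds for every deterministic structure-free certifier that tolerates $t$ wrong answers on every sentence. They hold for all perturbation sets, except those that permit collapsing every synonym component. We then match them on a chain of synonyms with large perturbation sets. At a constant fraction of wrong answers, the linear cost of derandomized smoothing is unavoidable for voting. If that fraction is small, an adaptive certifier is quadratically cheaper. Under a multi-step overlap condition, the adaptive construction extends to other synonym tables at a cost of $\sqrt{\log|V|}$, where $V$ is the vocabulary.

Several ingredients come from quorum systems. The counting step in our lower bound is the load argument of Naor and Wool (1998) and Malkhi et al. (2000). Those papers also use crossing paths as quorums, and Naor and Wieder (2005) route such paths around failures. Our nonadaptive construction uses the "full row plus representatives" pattern (Peleg and Wool, 1997); a related grouping appears in Balitskiy and Berdnikov (2020). The difficulty in our setting is that there is no fixed set of servers. The available queries change with the sentence, and the attacker changes the sentence. We handle this with a fixed-point argument in the lower bound, and with votes whose sizes vary gradually in the upper bound.

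## 2 Exact Structure-free Certification

A model $f$ maps sentences $X\in V^L$ to a finite label set containing $0$ and $1$. The vocabulary $V$ is finite. Each word $x$ has a synonym set $S_x\ni x$ and a nonempty perturbation set $P_x\subseteq V$, and synonymy is symmetric. We call $(S,P)$ a *table*. Put
$$S_X=\prod_i S_{x_i},\qquad P_X=\prod_i P_{x_i}.$$
The attacker may replace $X$ by any $X'\in S_X$. This is the case $R=L$ emphasized by Ye et al. We write $S_x^r$ for the words within $r$ synonym steps of $x$, and $S_X^r=\prod_iS^r_{x_i}$.

SAFER samples uniformly from $P_X$. Assuming that synonyms have perturbation sets of equal size, it certifies a label whose lead exceeds $2q_X$, where
$$q_X=1-\prod_iq_{x_i},\qquad q_x=\min_{x'\in S_x}|P_x\cap P_{x'}|/|P_x|.$$

**Exact Certifiers.** An *exact certifier* is a deterministic algorithm that receives $X$, makes at most $n$ queries to $f$, and returns a label or abstains. For every $f$ there must be a defended classifier $F$ such that
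$$\text{the certifier returns } c \text{ at } X\quad\Longrightarrow\quad F(X')=c\ \text{ for all } X'\in S_X. \tag{1}$$
The classifier $F$ is unrestricted, and the queries may be any sentences. The certifier is *nonadaptive* if its queries depend only on $X$.

**Tolerance.** The certifier is *$t$-tolerant* if, for all $X$, $f$ and $c$, it returns $c$ whenever $f$ equals $c$ on all but at most $t$ sentences of $P_X$. For a certifier that queries only inside $P_X$, this means that it returns $c$ whenever at most $t$ of the queried sentences have another label. We therefore call $t/n$ its tolerated fraction.

**Collapsible Tables.** A table is *collapsible* if $\bigcap_{x\in B}P_x\ne\emptyset$ for every connected component $B$ of the synonym graph. Replacing each word by a fixed member of this intersection gives a $0$-tolerant exact certifier with one query. SAFER's construction is collapsible when every component has at most $K$ words, where $K$ is its perturbation set size.

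## 3 Certifying without Sampling Error

### 3.1 Lower Bounds

A single component that cannot be collapsed makes the cost grow with the sentence length. The proofs are deferred to Appendix A.

**Theorem 1 (Query Lower Bounds).** *On any table that is not collapsible, every $t$-tolerant exact certifier has*
$$n\ \ge\ \max\{\sqrt{L+1},\ 2t+1\}.$$
*If it is nonadaptive, then also*
$$n\ \ge\ \sqrt{(2t+1)(L+1)}.$$
*In particular, a nonadaptive certifier with tolerated fraction $\rho$ has $n\ge2\rho(L+1)$.*

Runs that certify different labels on neighboring sentences must share a query, since otherwise one model could produce both. On the other hand, there is always a group of neighboring sentences whose queries are spread thinly. These two facts are compatible only if $n$ is large.

The same argument applies to statistical tests.

**Proposition 1.** *Consider a randomized $n$-query certifier on a table that is not collapsible. Suppose that for every $f$ there is an $F$ such that, at each $X$, (1) fails with probability at most $\delta>0$. Suppose also that it returns $c$ with probability at least $1/2$ whenever $f\equiv c$ on $P_X$. Then*
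$$n\ge\min\Big\{\sqrt{(L+1)/2},\ \tfrac12\log_2\tfrac1{8\delta}\Big\}.$$

Thus the $\log(1/\delta)$ dependence of SAFER's test is necessary until $\delta$ is exponentially small in $\sqrt L$.

**Tightness.** In the *chain table*, $V=\{1,\dots,|V|\}$, consecutive words are synonyms, and $P_x$ consists of the $K$ words nearest to $x$. We take $K$ odd and $|V|\ge2K$, so the table is not collapsible. SAFER's recipe produces exactly this table from embeddings with cosine similarities $0.8^{|x-x'|}$.

**Theorem 2 (Tightness).** *There is an absolute constant $C$ such that, for $0\le t\le L$ and $K\ge CL^2$, the chain table has*

*(a) a $t$-tolerant exact certifier with $n\le338(\sqrt L+t)$;*

*(b) a nonadaptive $t$-tolerant exact certifier with $n\le2\sqrt{(2t+1)L}+2t+1$.*

### 3.2 The Adaptive Algorithm

The *board* is $\{1,\dots,N\}^2$. Two cells are adjacent if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. An *encoder* is a map $\phi$ with $\phi(X)\in P_X$ for all $X$. Each cell $v$ holds encoders $\phi_{v,1},\dots,\phi_{v,M}$ and has a weight $w=w(X,v)$. For parameters $\tau$ and $W$, we require the following at every $X$ and $v$.

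- **(W1)** The weight changes by a factor of at most $2$ when $X$ is replaced by a member of $S_X$, or when $v$ is replaced by an adjacent cell.
- **(W2)** We have $\lceil2w\rceil\le M$, and at most $w/8$ of the first $\lceil2w\rceil$ encoders of $v$ are nonconstant on $S_X$.
- **(W3)** We have $w\ge1+8\tau/N$ and $\sum_vw(X,v)\le W$.

**The Defended Classifier.** At a sentence $X$, give cell $v$ the strict majority label, if there is one, among $f(\phi_{v,i}(X))$ for $i\le\lceil w(X,v)\rceil$. Set $F(X)=c$ if the cells labeled $c$ contain both a left–right path and a top–bottom path. The board is planar, so any left–right path meets any top–bottom path, and at most one label qualifies. If none does, set $F(X)=0$.

**The Search.** Fix a candidate label $c$. To *test* a cell of weight $w$, query the outputs at $X$ of its first $\lceil2w\rceil$ encoders. The cell *passes* if fewer than $w/8$ answers differ from $c$.

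1. Test all cells in a row of least total weight and in a column of least total weight.
2. Whenever a cell fails, test all its untested neighbors.
3. Return $c$ if the passed cells contain a left–right path and a top–bottom path.

**Proposition 2.** *Under (W1)–(W3), the search satisfies (1). If at most $\tau$ encoders have $f(\phi(X))\ne c$, it returns $c$ within $6W/N+288\tau$ queries.*

The attacker can destabilize many encoders in one cell, so some cells need large votes. If these cells had cheap neighbors, a few errors could trigger many expensive tests. Condition (W1) makes the cost of each detour proportional to the errors that caused it.

**General Tables.** The construction needs only that perturbation sets overlap well over several synonym steps. Define
$$q^{(D)}_x=\Big|\bigcap_{x'\in S^D_x}P_{x'}\Big|\Big/\Big|\bigcup_{x'\in S^D_x}P_{x'}\Big|.$$

**Theorem 3.** *Let $L$ be sufficiently large, $t\le L$, $|V|\le2^L$ and $D=\lceil3\log_2L\rceil$. Suppose every word has $|P_x|\ge2$ and $q_x^{(D)}\ge1-1/(100L)$. Then there is a $t$-tolerant exact certifier with*
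$$n=O\big(\sqrt{L\log|V|}+t\big).$$

## 4 Comparison

### 4.1 Main Results

Table 1 combines Theorems 1 and 2. The last row follows from taking $t=\lceil\sqrt L\rceil$ in Theorem 2(a) and $t=L$ in Theorem 2(b).

| Requirement | Nonadaptive | Adaptive |
|---|---|---|
| No wrong answers | $\Theta(\sqrt L)$ | $\Theta(\sqrt L)$ |
| $t$ wrong answers, $1\le t\le L$ | $\Theta(\sqrt{tL})$ | $\Theta(\sqrt L+t)$ |
| Tolerated fraction at least $1/676$ | $\Theta(L)$ | $\Theta(\sqrt L)$ |

*Table 1: Optimal number of queries for exact certification on the chain table with $K\ge CL^2$.*

The separation is asymptotic, and we have not optimized the constants. It concerns certification, which also supplies the prediction when it succeeds. If the certifier of Theorem 2(a) abstains, evaluating the whole board takes $O(L+t\sqrt L)$ queries.

### 4.2 Trade-Off between Set Size and Queries

For sentences in the interior of the chain, $q_X=1-(1-1/K)^L$. SAFER needs $q_X<1/2$ to certify them, which forces $K>L$. Theorem 2 uses larger sets, but nearly linear size suffices at a small cost. Indeed,
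$$q_x^{(D)}\ge\frac{K-2D}{K+2D}\ge1-\frac{4D}K,$$
so Theorem 3 applies once $K\ge400LD$, which is of order $L\log L$. For a vocabulary of polynomial size, it gives $O(\sqrt{L\log L}+t)$ queries.

## 5 Conclusion

On any table that is not collapsible, removing SAFER's sampling error costs at least $\sqrt{L+1}$ queries. A vote that tolerates a constant fraction of wrong answers needs linearly many. On the chain with large perturbation sets, an adaptive search tolerates a small constant fraction at the optimal square-root cost.

Our lower bounds require tolerance at every sentence, so they do not bound certified accuracy on a fixed test distribution. It remains open whether a tolerated fraction near $1/2$ is possible with $o(L)$ queries, and whether prediction can be made as cheap as certification.

## References

- H. Ashtiani, V. Pathak and R. Urner. 2020. Black-box certification and learning under adversarial perturbations. *ICML*.
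- A. Balitskiy and A. Berdnikov. 2020. Waist of maps measured via Urysohn width. arXiv:2009.04558.
- A. Broder. 1997. On the resemblance and containment of documents. *Compression and Complexity of Sequences*.
- D. Gale. 1979. The game of Hex and the Brouwer fixed-point theorem. *Amer. Math. Monthly* 86.
- P.-S. Huang et al. 2019. Achieving verified robustness to symbol substitutions via interval bound propagation. *EMNLP*.
- R. Jia, A. Raghunathan, K. Göksel and P. Liang. 2019. Certified robustness to adversarial word substitutions. *EMNLP*.
- E. Jones, R. Jia, A. Raghunathan and P. Liang. 2020. Robust encodings: A framework for combating adversarial typos. *ACL*.
- W. Kulpa. 1997. The Poincaré–Miranda theorem. *Amer. Math. Monthly* 104.
- A. Levine and S. Feizi. 2021. Improved, deterministic smoothing for $\ell_1$ certified robustness. *ICML*.
- D. Malkhi, M. Reiter and A. Wool. 2000. The load and availability of Byzantine quorum systems. *SIAM J. Comput.* 29.
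- M. Naor and U. Wieder. 2005. Scalable and dynamic quorum systems. *Distributed Computing* 17.
- M. Naor and A. Wool. 1998. The load, capacity, and availability of quorum systems. *SIAM J. Comput.* 27.
- D. Peleg and A. Wool. 1997. Crumbling walls: A class of practical and efficient quorum systems. *Distributed Computing* 10.
- J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe and N. V. Vinodchandran. 2023. Geometry of rounding: Near optimal bounds and a new neighborhood Sperner's lemma. arXiv:2304.04837.
- G. Yang et al. 2020. Randomized smoothing of all shapes and sizes. *ICML*.
- M. Ye, C. Gong and Q. Liu. 2020. SAFER: A structure-free approach for certified robustness to adversarial word substitutions. *ACL*.

## A Appendix

### A.1 Topological Tools

We use two classical results.

**Poincaré–Miranda theorem** (see Kulpa, 1997). Let $h_1,\dots,h_L$ be continuous on $[0,T]^L$. If each $h_i$ is nonnegative where the $i$th coordinate is $0$ and nonpositive where it is $T$, then the functions have a common zero.

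**Hex theorem** (Gale, 1979). Every black and white coloring of the board contains a white left–right path or a black top–bottom path.

### A.2 Proofs of the Main Results

#### A.2.1 Proof of Theorem 1

Call two sentences *neighbors* if $X'\in S_X$. Every sentence is its own neighbor.

**Lemma 1.** *Suppose the table is not collapsible. For each $X$, let $\nu_X$ be a probability distribution on $P_X$. There is a distribution $\mu$, supported on pairwise neighboring sentences, such that*
$$\mathbb E_{X\sim\mu}\,\nu_X(Z)\le\frac1{L+1}\qquad\text{for every } Z.$$

We first record a consequence. Suppose $A(X)\subseteq P_X$ and $B(X)\subseteq V^L$ have size at most $n$, and $|A(X)\cap B(X')|\ge\kappa\ge1$ for all neighbors $X,X'$. Apply the lemma with $\nu_X$ uniform on $A(X)$, and fix $X'$ in the support of $\mu$. Then
$$\frac\kappa n\le\mathbb E_{X\sim\mu}\,\nu_X(B(X'))\le\frac n{L+1},\qquad\text{so}\qquad n^2\ge\kappa(L+1).\tag{2}$$

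*Adaptive certifiers.* Let $f_X$ equal $0$ on $P_X$ and $1$ elsewhere. The run at $X$ on $f_X$ returns $0$. Let $A(X)$ be its queries inside $P_X$. The run at $X'$ on the constant model $1$ returns $1$. Let $B(X')$ be all its queries.

Suppose these sets are disjoint for some neighbors $X,X'$. The model that equals $0$ on $A(X)$ and $1$ elsewhere reproduces both runs. By (1), its defended classifier has both $F(X')=0$ and $F(X')=1$, which is impossible. Hence (2) applies with $\kappa=1$.

Next suppose $n\le2t$. Answer the first $t$ distinct queries with $0$ and the rest with $1$. This transcript extends to a model that differs from $0$ on at most $t$ sentences. It also extends to one that differs from $1$ on at most $t$ sentences. The run would have to return both labels, so $n\ge2t+1$.

*Nonadaptive certifiers.* Let $B(X)$ be the query set at $X$, and put $A(X)=B(X)\cap P_X$. Suppose $|A(X)\cap B(X')|\le2t$ for some neighbors. Split this intersection into sets $I_0,I_1$ of size at most $t$. Let $f$ equal $0$ on $A(X)\setminus I_1$ and $1$ elsewhere.

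On $B(X)$, this model agrees with the one that equals $0$ on $P_X\setminus I_1$ and $1$ elsewhere. The run at $X$ therefore returns $0$. On $B(X')$, it agrees with the model that equals $0$ on $I_0$ and $1$ elsewhere. The run at $X'$ therefore returns $1$. This contradicts (1), so (2) applies with $\kappa=2t+1$. Substituting $t=\rho n$ gives the last claim. ∎

**Proof of Lemma 1.** Choose a component whose perturbation sets have no common word, and a walk $a_0,\dots,a_T$ that visits all its words. For $k\in\{0,\dots,T\}^L$, put $X_k=(a_{k_1},\dots,a_{k_L})$.

Given $Z\in P_{X_k}$, call position $i$ *anchored* if $z_i\in P_{a_r}$ for every $0\le r\le k_i$. Let the color $\chi(k,Z)$ be the first anchored position, or $0$ if there is none. Three facts follow.

1. If $k_i=0$, then $i$ is anchored, so $\chi(k,Z)\ne0$.
2. If $k_i=T$, then $i$ is not anchored, so $\chi(k,Z)\ne i$.
3. If $\|k-k'\|_\infty\le1$ and $Z\in P_{X_k}\cap P_{X_{k'}}$, then $\chi(k,Z)=\chi(k',Z)$.

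For the third fact, the two anchoring conditions at position $i$ differ at most in the requirement $z_i\in P_{a_r}$ with $r=\max(k_i,k_i')$, and this requirement holds.

For $0\le j\le L$, let $p_j(k)$ be the probability of color $j$ under $\nu_{X_k}$. Extend $p_j$ to $[0,T]^L$ by multilinear interpolation on each unit cube. By the first two facts, the functions $h_i=p_i-p_0$ satisfy the Poincaré–Miranda conditions. At a common zero, every $p_j$ equals $1/(L+1)$.

The interpolation weights at this point form a distribution on the corners of a unit cube. Let $\mu$ be its image under $k\mapsto X_k$. The sentences in its support are pairwise neighbors. By the third fact, a given $Z$ has the same color $j$ at all corners where $Z\in P_{X_k}$. Its average probability is therefore at most $p_j=1/(L+1)$. ∎

#### A.2.2 Proof of Proposition 1

Assume $n^2\le(L+1)/2$. Define $A(X)$ and $B(X')$ as in the adaptive case above. They are now random sets. Condition the run on $f_X$ on returning $0$, and let $\nu_X$ be the law of a uniform element of $A(X)$. If $A(X)$ is empty, use an arbitrary element of $P_X$. Under this conditioning, $\Pr[Z\in A(X)]\le n\nu_X(Z)$.

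Take $\mu$ from Lemma 1, fix $X'$ in its support, and run the two executions independently. Averaged over $X\sim\mu$, the conditional probability that $A(X)$ meets $B(X')$, given outputs $0$ and $1$, is at most $n^2/(L+1)\le1/2$. So for some neighbor $X$ of $X'$, with probability at least $1/8$ the outputs are $0$ and $1$ and the sets are disjoint.

On this event the two transcripts are compatible. A uniformly random binary model $f$ agrees with both with probability at least $4^{-n}$. Consequently,
$$\mathbb E_f\big[\Pr(\text{return }0\text{ at }X)\,\Pr(\text{return }1\text{ at }X')\big]\ge4^{-n}/8.$$
For each $f$, the label $F(X')$ differs from $0$ or from $1$, so one of the two factors is at most $\delta$. Hence $\delta\ge4^{-n}/8$. ∎

#### A.2.3 Proof of Proposition 2

*Soundness.* Suppose $v$ passes at $X$. Put $w=w(X,v)$ and let $X'\in S_X$. By (W1), the vote of $v$ at $X'$ uses the first $k$ encoders, where $w/2\le k\le\lceil2w\rceil$. Fewer than $w/8$ of them gave an answer other than $c$ at $X$. By (W2), at most $w/8$ have a different output at $X'$. Thus fewer than $w/4\le k/2$ votes differ from $c$, and $v$ has label $c$ at $X'$. The two paths found by the search then give $F(X')=c$.

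*Success.* Let $E$ be the set of failed cells. Each $v\in E$ contains at least $w(X,v)/8$ encoders with wrong answers, so
$$\sum_{v\in E}w(X,v)\le8\tau.\tag{3}$$
Together with (W3), this gives $|E|<N$.

Color the passed cells white, and the failed and untested cells black. If there is no white left–right path, the Hex theorem gives a black top–bottom path. This path visits every row, so it has at least $N$ cells and meets the starting row. A black cell in the starting row has failed. All neighbors of a failed cell are tested, so its black neighbors have failed too. By induction along the path, all its cells lie in $E$, a contradiction. The same argument with the starting column gives a white top–bottom path.

*Cost.* The starting row and column have total weight at most $2W/N$. Every other tested cell is adjacent to a failed cell. A cell has at most six neighbors, each of at most twice its weight. By (3), the tested cells have total weight at most $2W/N+96\tau$. A test costs $\lceil2w\rceil\le3w$ queries, which gives the bound. ∎

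To obtain a full certifier, first query $2t+1$ distinct sentences of $P_X$ and take a most frequent answer as $c$. Then run the search, abstaining if it fails or would exceed the budget of Proposition 2. If $f$ equals one label on all but $t$ sentences of $P_X$, the first step selects that label.

#### A.2.4 Proof of Theorem 2

We use shifted roundings, as in Levine and Feizi (2021).

**Lemma 2.** *Let $r,m$ be positive integers with $K\ge4rm$. The chain table has encoders $\phi_0,\dots,\phi_{m-1}$ with pairwise disjoint ranges, and a map $J:V\to\mathbb Z_m$, such that:*

1. *$\phi_j$ is constant on $S_X^r$ unless $j=J(x_i)$ for some $i$;*
2. *the values of $J$ on synonyms differ by $0$ or $\pm1$ modulo $m$.*

**Part (a).** Set
$$N=2\lceil\sqrt L\rceil,\qquad w_0=1+8t/N,\qquad M=\lceil2(w_0+8L)\rceil.$$
Apply Lemma 2 with $r=1$ and $m=N^2M=O(L^2)$. Since $N$ is even, the board has a Hamiltonian cycle. Assign the encoders to the cells in consecutive runs of $M$ along this cycle. Let $h(x)$ be the cell holding encoder $J(x)$. Synonyms are then sent by $h$ to equal or adjacent cells.

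Let $d$ be the graph distance in the infinite lattice $\mathbb Z^2$ with the adjacency of the board. There are $6s$ points at distance $s\ge1$ from any point, so
$$\sum_v2^{-d(u,v)}\le1+\sum_{s\ge1}6s\,2^{-s}=13.\tag{4}$$
Define
$$w(X,v)=w_0+8\sum_{i=1}^L2^{-d(h(x_i),v)}.$$

Replacing $X$ by a neighbor, or $v$ by an adjacent cell, changes each distance by at most one. This proves (W1). The number of encoders of $v$ that are nonconstant on $S_X$ is at most $|\{i:h(x_i)=v\}|\le w(X,v)/8$. Together with the choice of $M$, this proves (W2). By (4), condition (W3) holds with $\tau=t$ and $W=N^2+8tN+104L$.

The encoders have distinct outputs, so $t$ wrong sentences affect at most $t$ encoders. Proposition 2 therefore gives a $t$-tolerant exact certifier with
$$n\le2t+1+6W/N+288t\le338t+324\sqrt L+13\le338(t+\sqrt L).$$

**Part (b).** Put $\kappa=2t+1$, $\ell=\lceil\sqrt{L/\kappa}\rceil$ and $b=\lfloor L/\ell\rfloor+\kappa$. Apply Lemma 2 with $r=4$ and $m=\ell b=O(L)$, and divide the encoders into $b$ groups of size $\ell$.

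At most $L$ encoders are nonconstant on $S^4_X$. Hence at least $\kappa$ groups contain an encoder that is constant there. Choose $\kappa$ such groups and query all their outputs at $X$. In every other group, query the output of one encoder that is constant on $S_X^2$, if there is one. The number of queries is at most
$$\kappa\ell+L/\ell\le2\sqrt{\kappa L}+\kappa.$$
Return $c$ if all but at most $t$ answers equal $c$. There are at least $\kappa$ distinct queries, so this label is unique and the rule is $t$-tolerant.

Let $X''\in S_X^2$. Each group queried in full at $X$ contains an encoder that is constant on $S^2_{X''}\subseteq S^4_X$. So the run at $X''$ queries $\phi(X'')$ for some encoder $\phi$ of that group that is constant on $S^2_{X''}$. This output equals $\phi(X)$. The two runs therefore share at least $2t+1$ queries, and they cannot return different labels.

Define $F(X')$ to be the label returned at any neighbor of $X'$, or $0$ if all neighbors abstain. Any two neighbors of $X'$ are within two steps of each other, so $F$ is well defined and satisfies (1). ∎

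**Proof of Lemma 2.** Put $p=2rm$ and $\bar x=\max(x,p)$. Let $\phi_j(x)$ be the largest integer at most $\bar x$ that is congruent to $2rj+r$ modulo $p$, and apply $\phi_j$ word by word. Its value lies in $[\bar x-p+1,\bar x]$, which is contained in $P_x$ because $K\ge2p$. Different encoders use different residues, so their ranges are disjoint.

Rounding down to the residue $2rj+r$ is constant on $[\bar x-r,\bar x+r]$ unless $\bar x\bmod p$ lies in $[2rj,\,2rj+2r-1]$. Since $x\mapsto\bar x$ is $1$-Lipschitz, the map $J(x)=\lfloor(\bar x\bmod p)/(2r)\rfloor$ has both properties. ∎

#### A.2.5 Proof of Theorem 3

Put $\Lambda=L\log_2|V|$. There are $2^\Lambda$ sentences, and $L\le\Lambda\le L^2$. Set $N=\lceil\sqrt\Lambda\rceil$ and $M=L^3$.

We draw the $m=N^2M\le L^5$ encoders independently by min-wise hashing (Broder, 1997). An encoder chooses an independent uniform ordering of $V$ for each position $i$, and replaces $x_i$ by the first word of $P_{x_i}$. Its output is uniform on $P_X$. It is constant on $S_X^D$ if, at each position, the first word of the union defining $q_{x_i}^{(D)}$ lies in the intersection. This has probability $\prod_iq^{(D)}_{x_i}\ge0.99$.

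*Unstable prefixes.* For $r\ge1$, let $k_r(X,v)$ be the largest $j\le M$ such that more than $j/24$ of the first $j$ encoders of $v$ are nonconstant on $S_X^r$. Set it to $0$ if there is no such $j$. It is nondecreasing in $r$.

Hoeffding's inequality gives $\Pr[k_D(X,v)=j]\le e^{-\alpha j}$, where $\alpha=2(1/24-1/100)^2$. Thus $\mathbb E\,e^{\alpha k_D(X,v)/2}\le C_1$ for an absolute constant $C_1$. Different cells are independent, so
$$\Pr\Big[\sum_vk_D(X,v)>C_2\Lambda\Big]\le C_1^{N^2}e^{-\alpha C_2\Lambda/2}\le2^{-\Lambda}/4$$
for a large enough absolute constant $C_2$. By a union bound, with probability at least $3/4$,
$$\sum_vk_D(X,v)\le C_2\Lambda\qquad\text{for all }X.\tag{5}$$

*Repeated outputs.* Order the encoders, and call one a *repeat* at $X$ if its output equals that of an earlier encoder. Since $|P_X|\ge2^L$, this has probability at most $m2^{-L}$ given the earlier encoders. For large $L$, the probability of at least $4N$ repeats at $X$ is at most
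$$(m^22^{-L})^{4N}\le2^{-2LN}\le2^{-2\Lambda}.$$
We can therefore fix encoders that satisfy (5) and have fewer than $4N$ repeats at every sentence. Then $t$ wrong sentences affect at most $\tau=t+4N$ encoders.

*Weights.* Put $w_0=1+8\tau/N$ and
$$w(X,v)=w_0+\max_{r\ge1,\ u}\ 2^{1-r-d(u,v)}\,k_r(X,u).$$
For $X'\in S_X$ we have $k_r(X',u)\le k_{r+1}(X,u)$. This and the triangle inequality for $d$ give (W1).

The terms with $r>D$ are at most $2^{-D}M\le1$. For $r\le D$ we have $k_r\le k_D$. Hence
$$w(X,v)\le w_0+1+\sum_u2^{-d(u,v)}k_D(X,u).$$
By (4) and (5), condition (W3) holds with $W=N^2(w_0+1)+13C_2\Lambda$.

The same inequality gives $w=O(L^2)$, so $j=\lceil2w\rceil$ is at most $M$ for large $L$. Since $j>k_1(X,v)$, at most $j/24\le w/8$ of the first $j$ encoders of $v$ are nonconstant on $S_X$. This proves (W2).

Finally, $|P_X|\ge2^L\ge2t+1$, so the candidate label can be selected as before. Proposition 2 gives a $t$-tolerant exact certifier with
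$$n\le2t+1+6W/N+288\tau=O(\sqrt\Lambda+t).\qquad∎$$
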